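# Exact Asymptotics for Distributed Detection over Adaptive Networks: A Short Proof and the Lattice Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matta, Braca, Marano and Sayed determined, up to a factor tending to one, the steady-state error probabilities of a diffusion network of detectors with small step-size. Their proof develops an Edgeworth expansion for a tilted infinite series and requires non-lattice data. We give a short, self-contained proof of their theorem. One elementary comparison between a sum and an integral is applied twice: it gives a central limit theorem, and it gives a Gaussian bound on the tilted characteristic function over any bounded frequency interval. Lévy's continuity theorem then yields the result. The non-lattice assumption is never used, so the formula also holds unchanged for lattice data, a case the original work left open.

## I. Introduction and Motivation

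In an adaptive network, each agent updates a detection statistic from streaming data and averages it with those of its neighbors. A constant step-size $\mu$ discounts old data and lets the agents follow changes in the hypothesis. The resulting steady-state error probabilities decay exponentially in $1/\mu$, with an exponent common to all agents [2].

The exponent therefore cannot distinguish a central agent from a peripheral one. Matta, Braca, Marano and Sayed [1, Theorem 3] found the sub-exponential factor that does. Their derivation first controls all derivatives of the steady-state logarithmic moment generating function (LMGF). It then proves a uniform Edgeworth expansion, using Esseen's smoothing inequality, Vitali's theorem, a fourth-order expansion of complex logarithms, and separate estimates at low and high frequencies. The high-frequency estimate fails for lattice data, and [1, Remark V] leaves undecided whether the formula survives in that case.

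The purpose of this work is to prove the theorem without any of those tools.

### A. Related Work

Exact asymptotics for sums of independent and identically distributed (i.i.d.) variables go back to Bahadur and Ranga Rao [3]. Book [4] treated weighted sums in the absolutely continuous case, again through asymptotic expansions. Chaganty and Sethuraman [5] obtained a theorem for general sequences from a local limit theorem. Its hypotheses on the complex LMGF and on the tilted characteristic function must be verified in each application, and we do not invoke it. Sub-exponential terms in decentralized detection are also studied in [6], [7], where the asymptotic parameter is time rather than the step-size.

Several of our ingredients are borrowed.

- The change of measure is Cramér's, in the form used in [1].
- Lemma 1 is a first-derivative version of the sum–integral comparisons of [1], [2].
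- Testing against band-limited functions is a classical route to local limit theorems; see Shepp [8] and, more recently, [10]. Lemma 2 follows Breiman's device [9, Ch. 10] of multiplying the law by a positive band-limited function and applying the continuity theorem.
- That unequal weights can suppress lattice effects is known in normal approximation; see, e.g., [11].

The step specific to this work is to apply the sum–integral comparison to the *modulus of the tilted characteristic function*. This handles low and high frequencies, and lattice and non-lattice data, in one estimate.

### B. Summary of Main Result

For the steady-state output $\boldsymbol y^\star_{k,\mu}$ of agent $k$ and a threshold $\gamma$ above its mean, we prove

$$
\mathbb P[\boldsymbol y^\star_{k,\mu}>\gamma]\sim
\sqrt{\frac{\mu}{2\pi\theta_\gamma^2\,\phi''(\theta_\gamma)}}\;
e^{-\frac1\mu[\Phi(\gamma)+\epsilon_{k,\mu}(\theta_\gamma)]},
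\tag{1}
$$

where the symbols are those of [1] and are defined in Sec. III. After the change of measure, the prefactor is the expectation of a fixed function of $(\boldsymbol y^\star_{k,\mu}-\gamma)/\mu$. To evaluate it, we only need the characteristic function of this variable to have a Gaussian limit after rescaling, and a Gaussian bound on bounded intervals. Both follow from Lemma 1. No rate of convergence to the normal law is required, and no series is differentiated.

**Notation.** Random variables are set in boldface, $j=\sqrt{-1}$, and $\mathcal I_{\mathcal E}$ is the indicator of $\mathcal E$. The relation $\sim$ means that the ratio of the two sides tends to one as $\mu\to0$. Sums and products over $(i,\ell)$ run over $i\ge1$ and $1\le\ell\le S$.

## II. Problem Formulation

There are $S$ agents. At time $n$, agent $\ell$ has a local statistic $\boldsymbol x_\ell(n)$. These are i.i.d. copies of a non-degenerate real random variable $\boldsymbol x$, whose variance is $\sigma_x^2>0$.

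### A. Diffusion Strategy

Let $0<\mu<1$, and let $A=[a_{k,\ell}]$ be a right-stochastic matrix. The adapt-then-combine recursion is

$$
\boldsymbol y_k(n)=\sum_{\ell=1}^S a_{k,\ell}\big[(1-\mu)\boldsymbol y_\ell(n-1)+\mu\,\boldsymbol x_\ell(n)\big].
$$

Write $A^i=[b_{k,\ell}(i)]$. As in [1], the second largest eigenvalue magnitude of $A$ is assumed to be less than one. Each row of $A^i$ then converges geometrically to the Perron probability vector $(p_1,\dots,p_S)$. We fix an agent $k$, and use this convergence only through

$$
K\triangleq2+\sum_{i,\ell}|b_{k,\ell}(i)-p_\ell|<\infty .
\tag{2}
$$

### B. Steady-State Distribution

The object of the theorem is the series

$$
\boldsymbol y^\star_{k,\mu}\triangleq\mu\sum_{i,\ell}c_{i,\ell}\,\boldsymbol x_\ell(i),
\qquad
c_{i,\ell}\triangleq(1-\mu)^{i-1}b_{k,\ell}(i)\in[0,1].
\tag{3}
$$

It is the limit in distribution of $\boldsymbol y_k(n)$ as $n\to\infty$ [1], [2].

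### C. The Inference Problem

The law of $\boldsymbol x$ depends on a hypothesis $\mathcal H_0$ or $\mathcal H_1$, and agent $k$ chooses $\mathcal H_1$ when its output exceeds $\gamma$. For $\mathbb E_0[\boldsymbol x]<\gamma<\mathbb E_1[\boldsymbol x]$, the two error probabilities $\mathbb P_0[\boldsymbol y^\star_{k,\mu}>\gamma]$ and $\mathbb P_1[\boldsymbol y^\star_{k,\mu}\le\gamma]$ are an upper and a lower tail of (3). We therefore work under one generic law $\mathbb P$.

## III. Main Theorem

The statement involves the following quantities.

- *Local and steady-state LMGFs:*
$$
\psi(t)\triangleq\ln\mathbb E[e^{t\boldsymbol x}],\qquad
\phi_{k,\mu}(t)\triangleq\ln\mathbb E[e^{t\boldsymbol y^\star_{k,\mu}}].
$$
- *Limiting LMGF:*
$$
\phi(t)\triangleq\sum_{\ell=1}^S\int_0^{p_\ell}\frac{\psi(st)}{s}\,ds .
\tag{4}
$$
Appendix A shows that this is the limit of $\mu\phi_{k,\mu}(t/\mu)$.
- *Rate function:* $\Phi(\gamma)\triangleq\sup_{t\in\mathbb R}[\gamma t-\phi(t)]$. The interior of the set on which it is finite is denoted by $\mathcal D_\Phi^o$.

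**THEOREM 1 (Exact asymptotics).** *Suppose that $\psi$ is finite on $\mathbb R$, and take $\gamma\in\mathcal D^o_\Phi$ with $\gamma>\mathbb E[\boldsymbol x]$. The equation $\phi'(\theta_\gamma)=\gamma$ has exactly one solution, and this solution is positive. For every agent $k$, relation (1) holds with*

$$
\epsilon_{k,\mu}(t)=\phi(t)-\mu\,\phi_{k,\mu}(t/\mu),
\tag{5a}
$$

*and it also holds with*

$$
\epsilon_{k,\mu}(t)=\phi(t)-\mu\,\phi_{k,\mu}(t/\mu)
+\frac{[\phi'(t)-\phi'_{k,\mu}(t/\mu)]^2}{2\,\phi''(t)} .
\tag{5b}
$$

*In both cases $\epsilon_{k,\mu}(\theta_\gamma)=\mathcal O(\mu)$.*

*Proof:* See Appendix B. $\square$

REMARK I. This is [1, Theorem 3] with the non-lattice hypothesis removed. For equally weighted lattice variables, the prefactor depends on the lattice span [3]. No such dependence arises here, because old samples have small weights $c_{i,\ell}$. For these samples, any bounded interval of frequencies is scaled down to a neighborhood of the origin, where a lattice is invisible.

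REMARK II. The proof is unchanged if the event $\{\boldsymbol y^\star_{k,\mu}>\gamma\}$ is replaced by $\{\boldsymbol y^\star_{k,\mu}\ge\gamma\}$. Applying that version to $-\boldsymbol x$ shows that the right side of (1) also describes $\mathbb P[\boldsymbol y^\star_{k,\mu}\le\gamma]$ for $\gamma\in\mathcal D_\Phi^o$ with $\gamma<\mathbb E[\boldsymbol x]$. In this case $\theta_\gamma<0$.

REMARK III. Besides calculus, dominated convergence and Fourier inversion, the proof uses two textbook facts about probability laws on $\mathbb R$.

- *Continuity theorems.* Laws converge weakly to a given law if and only if their characteristic functions converge pointwise to its characteristic function (Lévy [13, Sec. 26]). Pointwise convergence of everywhere finite moment generating functions to that of the given law is also sufficient (Curtiss [12]).
- *Mapping theorem.* Under weak convergence, the expectations of a bounded Borel function converge whenever its discontinuities form a null set for the limit law [13, Sec. 25].

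## Appendix A

Let $\nu(\zeta)\triangleq\mathbb E[e^{\zeta\boldsymbol x}]$ for $\zeta\in\mathbb C$. Since $\psi$ is finite, $\nu$ is entire and $\psi$ is smooth. Also $\psi''>0$, because $\psi''(t)$ is the variance of a non-degenerate tilted law.

The weights $\mu c_{i,\ell}$ add up to one, so Jensen's inequality gives, for $r>0$,

$$
\mathbb E\Big[e^{r\mu\sum_{i,\ell}c_{i,\ell}|\boldsymbol x_\ell(i)|}\Big]\le\mathbb E[e^{r|\boldsymbol x|}]<\infty .
$$

Thus (3) converges absolutely almost surely. Independence and dominated convergence yield

$$
\mathbb E[e^{\zeta\boldsymbol y^\star_{k,\mu}/\mu}]=\prod_{i,\ell}\nu(c_{i,\ell}\,\zeta),\qquad\zeta\in\mathbb C .
\tag{6}
$$

In particular, $\phi_{k,\mu}$ is an everywhere finite LMGF, and hence is smooth.

**LEMMA 1 (Sum versus integral).** *Let $f\in C^1[0,1]$ satisfy $f(0)=0$ and $|f'|\le L$. Then*

$$
\bigg|\,\mu\sum_{i,\ell}f(c_{i,\ell})-\sum_{\ell=1}^S\int_0^{p_\ell}\frac{f(s)}{s}\,ds\,\bigg|\le KL\mu .
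$$

*Proof.* Since $|f(s)|\le Ls$, the series and the integrals converge absolutely. Fix $\ell$ and put $s_i=(1-\mu)^{i-1}p_\ell$, so that $s_i-s_{i+1}=\mu s_i$. If $p_\ell>0$ and $s\in[s_{i+1},s_i]$, then

$$
\left|\frac{f(s_i)}{s_i}-\frac{f(s)}{s}\right|
\le\frac{|f(s_i)-f(s)|}{s_i}+\frac{|f(s)|}{s}\,\frac{s_i-s}{s_i}\le2L\mu .
$$

Integrating over $[s_{i+1},s_i]$ and summing over $i$ gives

$$
\bigg|\,\mu\sum_if(s_i)-\int_0^{p_\ell}\frac{f(s)}s\,ds\,\bigg|\le2L\mu\,p_\ell ,
$$

which is trivially true if $p_\ell=0$. Moreover, $|f(c_{i,\ell})-f(s_i)|\le L\,|b_{k,\ell}(i)-p_\ell|$. Sum over $\ell$ and use (2). $\square$

From now on $\epsilon(t)$ denotes the function (5a). By (6), $\mu\phi_{k,\mu}(t/\mu)=\mu\sum_{i,\ell}\psi(c_{i,\ell}t)$. Apply Lemma 1 to $f(s)=\psi(st)-\psi(st')$ with $|t|,|t'|\le R$. By the mean value theorem, $f'(s)=t\psi'(st)-t'\psi'(st')$ is bounded on $[0,1]$ by a constant times $|t-t'|$. Therefore

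$$
|\epsilon(t)-\epsilon(t')|\le C_R\,\mu\,|t-t'|,\qquad|t|,|t'|\le R,
\tag{7}
$$

with $C_R$ independent of $\mu$. Since $\epsilon(0)=0$, both $\epsilon(t)$ and $\epsilon'(t)$ are $\mathcal O(\mu)$ for each fixed $t$.

## Appendix B

The argument ends with an application of Lemma 2, which is stated and proved in the subsection below.

*Proof of Theorem 1.* Differentiating (4) gives

$$
\phi'(0)=\mathbb E[\boldsymbol x]<\gamma,\qquad
\phi''(t)=\sum_{\ell=1}^S\int_0^{p_\ell}s\,\psi''(st)\,ds>0 .
$$

So $\gamma t-\phi(t)$ is strictly concave, with positive slope at the origin. Choose $\gamma'>\gamma$ with $\Phi(\gamma')<\infty$. Then $\gamma t-\phi(t)\le\Phi(\gamma')-(\gamma'-\gamma)t\to-\infty$ as $t\to+\infty$. This function thus has a unique stationary point $\theta=\theta_\gamma$, which is positive, and $\Phi(\gamma)=\gamma\theta-\phi(\theta)$.

*Part i (Change of measure).* The variable $\boldsymbol z_\mu\triangleq(\boldsymbol y^\star_{k,\mu}-\gamma)/\mu$ has LMGF

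$$
\Lambda(t)=\frac{\phi(t)-\gamma t-\epsilon(t)}{\mu}.
\tag{8}
$$

Define $d\tilde{\mathbb P}=e^{\theta\boldsymbol z_\mu-\Lambda(\theta)}\,d\mathbb P$ and $g(z)=e^{-\theta z}\,\mathcal I_{\{z>0\}}$. Then

$$
\mathbb P[\boldsymbol y^\star_{k,\mu}>\gamma]
=e^{-\frac1\mu[\Phi(\gamma)+\epsilon(\theta)]}\;\tilde{\mathbb E}[g(\boldsymbol z_\mu)].
\tag{9}
$$

Let $\chi_\mu(u)\triangleq\tilde{\mathbb E}[e^{ju\boldsymbol z_\mu}]$.

*Part ii (Gaussian limit).* For fixed real $v$, the LMGF of $\sqrt\mu\,\boldsymbol z_\mu$ under $\tilde{\mathbb P}$ is, by (7), (8) and $\gamma=\phi'(\theta)$,

$$
\Lambda(\theta+v\sqrt\mu)-\Lambda(\theta)
=\frac{\phi(\theta+v\sqrt\mu)-\phi(\theta)-\phi'(\theta)v\sqrt\mu}{\mu}+\mathcal O(\sqrt\mu).
$$

This tends to $\phi''(\theta)v^2/2$. By the continuity theorems,

$$
\chi_\mu(\sqrt\mu\,v)\to e^{-\phi''(\theta)v^2/2}\qquad\text{for all }v\in\mathbb R .
\tag{10}
$$

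*Part iii (Gaussian bound).* Fix $T>0$ and let $|u|\le T$. By (6) and the inequality $1-a\le e^{-a}$,

$$
|\chi_\mu(u)|^2=\prod_{i,\ell}\big[1-f_u(c_{i,\ell})\big]\le e^{-\sum_{i,\ell}f_u(c_{i,\ell})},
\qquad
f_u(s)\triangleq1-\frac{|\nu(s\theta+jsu)|^2}{\nu(s\theta)^2}.
\tag{11}
$$

The function $f_u(s)$ is smooth in $(s,u)$ and vanishes at $s=0$. Hence Lemma 1 applies to it, with a single constant $L$ for all $|u|\le T$.

To bound the integral in that lemma, let $\boldsymbol x'$ be an independent copy of $\boldsymbol x$, and put $\boldsymbol\delta=\boldsymbol x-\boldsymbol x'$. Then

$$
|\nu(s\theta+jsu)|^2=\mathbb E[e^{s\theta(\boldsymbol x+\boldsymbol x')}\cos(su\boldsymbol\delta)].
$$

With $\operatorname{sinc}a=(\sin a)/a$ and $\operatorname{sinc}0=1$, we have $1-\cos a=\frac{a^2}2\operatorname{sinc}^2\frac a2$. Consequently

$$
f_u(s)=s^2u^2\,V(s,u),\qquad
V(s,u)\triangleq\frac{\mathbb E\big[e^{s\theta(\boldsymbol x+\boldsymbol x')}\,\boldsymbol\delta^2\operatorname{sinc}^2(su\boldsymbol\delta/2)\big]}{2\,\nu(s\theta)^2}.
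$$

The function $V$ is nonnegative, it is continuous by dominated convergence, and $V(0,u)=\sigma_x^2>0$. Thus $\sum_\ell\int_0^{p_\ell}sV(s,u)\,ds$ is a continuous, strictly positive function of $u$. Let $\kappa>0$ be its minimum on $[-T,T]$. Lemma 1 gives $\sum_{i,\ell}f_u(c_{i,\ell})\ge\kappa u^2/\mu-KL$, and (11) becomes

$$
|\chi_\mu(u)|^2\le e^{KL}\,e^{-\kappa u^2/\mu},\qquad|u|\le T .
\tag{12}
$$

*Part iv (Conclusion).* By (10) and (12), Lemma 2 applies under $\tilde{\mathbb P}$ with $\sigma^2=\phi''(\theta)$. Since $\int g(z)\,dz=1/\theta$, it gives

$$
\tilde{\mathbb E}[g(\boldsymbol z_\mu)]\sim\sqrt{\frac{\mu}{2\pi\theta^2\phi''(\theta)}} .
$$

Substitution in (9) proves (1) with the correction (5a), which is $\mathcal O(\mu)$ by (7). At $t=\theta$, the extra term in (5b) equals $\epsilon'(\theta)^2/(2\phi''(\theta))$, which is $\mathcal O(\mu^2)$ by (7). It multiplies the right side of (1) by $e^{\mathcal O(\mu)}\to1$, so (1) also holds with (5b). $\square$

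### A. The local limit lemma

**LEMMA 2.** *Let $\boldsymbol z_\mu$ be real random variables with characteristic functions $\chi_\mu$, and let $\sigma>0$. Suppose that:*

- *(a) $\chi_\mu(\sqrt\mu\,v)\to e^{-\sigma^2v^2/2}$ for every $v\in\mathbb R$;*
- *(b) for every $T>0$ there are $C,a>0$, independent of $\mu$, such that $|\chi_\mu(u)|\le Ce^{-au^2/\mu}$ for $|u|\le T$.*

*If $g$ has finitely many discontinuities and $(1+z^2)g(z)$ is bounded, then*

$$
\frac{\mathbb E[g(\boldsymbol z_\mu)]}{\sqrt\mu}\to\frac1{\sqrt{2\pi\sigma^2}}\int_{-\infty}^\infty g(z)\,dz .
$$

*Proof.* Let $h(u)=\max(1-|u|,0)^2$. Two integrations by parts give

$$
w(z)\triangleq\int h(u)\,e^{juz}\,du=\frac{4(z-\sin z)}{z^3},\qquad w(0)=\frac23 .
$$

The function $w$ is continuous and strictly positive, and $z^2w(z)\to4$ as $|z|\to\infty$. So $g/w$ is bounded. By Fourier inversion, $w/(2\pi)$ is a probability density with characteristic function $h$.

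For fixed real $t$ we have $w(z)e^{jtz}=\int h(u-t)e^{juz}\,du$. Take expectations and set $u=\sqrt\mu\,v$:

$$
\frac{\mathbb E[w(\boldsymbol z_\mu)e^{jt\boldsymbol z_\mu}]}{\sqrt\mu}
=\int h(\sqrt\mu\,v-t)\,\chi_\mu(\sqrt\mu\,v)\,dv
\;\to\;\frac{\sqrt{2\pi}}{\sigma}\,h(t).
\tag{13}
$$

The limit follows from (a) and dominated convergence. Indeed, the integrand vanishes unless $|\sqrt\mu\,v|\le|t|+1$, so by (b) it is bounded by $Ce^{-av^2}$.

Now reweight the law of $\boldsymbol z_\mu$ by $w(z)/\mathbb E[w(\boldsymbol z_\mu)]$. Dividing (13) by its value at $t=0$ shows that the characteristic functions of the reweighted laws converge to $h$. These laws therefore converge weakly to the law with density $w/(2\pi)$. The mapping theorem, applied to $g/w$, gives

$$
\frac{\mathbb E[g(\boldsymbol z_\mu)]}{\mathbb E[w(\boldsymbol z_\mu)]}\to\frac1{2\pi}\int g(z)\,dz .
$$

Multiplying by (13) at $t=0$ completes the proof. $\square$
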